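\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PC}{\mathcal P}
\newcommand{\MC}{\mathcal M}
\newcommand{\DC}{\mathcal D}
\newcommand{\EC}{\mathcal E}
\newcommand{\FC}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{\mathsf v}
\newcommand{\sn}{\mathsf s}
\newcommand{\cs}{\mathsf c}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\Law}{\operatorname{Law}}

\title{Semistatic indifference valuation under small path ambiguity\\
and the limit of robust entropic functionals}
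\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far robust utility indifference valuation with semistatic strategies narrows the model-free price bounds of an exotic option, when the priors are all laws of continuous paths that stay within a small distance $\eps$ of a reference diffusion. We treat one asset, exponential utility with risk aversion $\gamma$, a Lipschitz local variance bounded away from zero and infinity, and finitely many option-implied marginals with a moment of order above four. The reference need not fit these marginals. If $\eps\to0$ and $\gamma\eps^2$ has a positive finite limit, the indifference price of every continuous path-dependent claim of at most quadratic growth converges to the value of a martingale transport problem with an explicit volatility penalty. Although the market is frictionless, this penalty is conjugate to the nonlinearity that Barles and Soner found for proportional transaction costs. If $\gamma\eps^2\to\infty$, the model-free bounds are not improved in the limit. If $\gamma\eps^2\to0$ and the reference is calibrated, the buyer's and seller's prices merge. These results rest on a $\Gamma$-limit theorem for the robust relative entropy under exact marginal constraints.
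\end{abstract}

\section{Introduction}

The paper has an analytic half and a financial half. The analytic half studies the \emph{robust entropic functionals}
\begin{equation}\label{eq:I}
I_\eps(\Psi):=\eps^2\log\,\inf_{\xi\in\DC}\,\sup_{P\in\PC_\eps}
\E_P\bigl[e^{(\Psi-\xi)/\eps^2}\bigr]
\end{equation}
as $\eps\downarrow0$. Here $\Psi$ is a function of a continuous real path $S=(S_t)_{t\le T}$. The space $\DC$ consists of the gains from trading dynamically in $S$ and statically in vanilla options, which are priced by given marginals $\mu_1,\dots,\mu_N$. The set $\PC_\eps$ is the $\infty$-Wasserstein ball of radius $\eps$, for the uniform norm, around the law $P_0$ of a diffusion $dS_t=\sqrt{a(t,S_t)}\,dW_t$. In words, the model is trusted up to a price error of size $\eps$, and nothing else is known about that error. It may even depend on the future. Throughout, $a$ is Lipschitz and bounded away from $0$ and $\infty$, and $\mu_N$ has a moment of some order $p>4$.

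Let $\MC_\mu$ be the set of martingale measures with the given marginals. The relative entropy $\EC(Q|P_0)$ is infinite for every $Q\in\MC_\mu$ other than $P_0$, so it cannot compare calibrated models. Its robust version $\inf_{P\in\PC_\eps}\EC(Q|P)$ can. We show in Section~\ref{sec:two} that, multiplied by $\eps^2$, it $\Gamma$-converges on $\MC_\mu$ to
\begin{equation}\label{eq:J}
J(Q):=\E_Q\int_0^T a(t,S_t)\,\ell\Bigl(\frac{v_t}{a(t,S_t)}\Bigr)dt,
\qquad d\qv S_t=v_t\,dt,
\end{equation}
and that $I_\eps(\Psi)\to\max_{Q\in\MC_\mu}(\E_Q[\Psi]-J(Q))$ for bounded continuous $\Psi$ (Theorem~\ref{thm:limit}). The convex function $\ell$ is explicit, and satisfies
\begin{equation}\label{eq:ellasym}
\ell(0)=\frac{\pi^2}8,\qquad
\ell(v)\sim\frac3{128}(v-1)^4\ \ (v\to1),\qquad
\ell(v)\sim\frac{v^2}8\ \ (v\to\infty).
\end{equation}

The motivation comes from Owari \cite{Owari}, who proved a duality for semistatic robust utility maximisation in discrete time and deduced that the indifference prices lie within the model-free bounds of \cite{BHP}. The stated purpose was to obtain tighter bounds by accepting a small hedging error. How to choose the priors, and how much is gained, were left open. In Section~\ref{sec:three} we answer the quantitative question for the priors $\PC_\eps$, with continuous trading and exponential utility. For continuous $\Psi$ of at most quadratic growth, and risk aversion $\gamma$ with $\gamma\eps^2\to\beta\in(0,\infty)$, the seller's indifference price converges to
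\[
p_\beta(\Psi)=\max_{Q\in\MC_\mu}\Bigl(\E_Q[\Psi]-\frac1\beta\bigl(J(Q)-\min_{\MC_\mu}J\bigr)\Bigr)
\]
(Theorem~\ref{thm:price}). The scale $\gamma\asymp\eps^{-2}$ is critical. Above it, the model-free bounds are not improved in the limit. Below it, only the minimisers of $J$ matter. For a capital strictly between the two extreme prices, we also find the best exponential rate of decay of the hedging error (Corollary~\ref{cor:error}).

There are two main difficulties. First, the investor never sees the reference path, and the stopping times of the observed path need not be stopping times of the reference diffusion. We therefore hedge with band strategies, whose losses can be compared path by path with a functional of the reference path alone. Second, the static positions are unrestricted, so a dual measure is of no use unless its marginals are exactly the $\mu_i$. We construct nearly optimal dual measures as time changes, fixing every maturity, of a given calibrated martingale, and then build the reference diffusion around them.

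\paragraph{Related literature.}
Duality for robust utility maximisation with options is studied in \cite{Bartl,Owari}, and with Wasserstein priors in \cite{BCK}. First-order sensitivities to Wasserstein ambiguity, for a fixed criterion, are computed in \cite{BDOW}, with semistatic hedging in \cite{ST}, and for causal distances, including continuous time, in \cite{JO}. In our regime the effect of ambiguity on prices is of order one. Penalties on the volatility are postulated in \cite{HMS} for hedging and in \cite{AFHS,TT} for calibration and transport, whereas \eqref{eq:J} is derived from the priors.

The closest precedent is the theorem of Barles and Soner \cite{BS} on European options in the Black--Scholes model with small proportional transaction costs and large risk aversion. It concerns one prior and no static hedging, and is proved by viscosity methods. Their nonlinearity turns out to be conjugate to $\ell$ (Remark~\ref{rem:BS}). Related limits, with discrete trading as the friction, are in \cite{CD,DZ}.

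Several tools below are borrowed. The first phase in the proof of Proposition~\ref{prop:rec} reverses the construction of shadow prices from reflected diffusions \cite{KMK,GGMS}. The second phase uses the drift of Brownian motion conditioned to stay in an interval, which serves as a pursuit strategy in \cite{LS}. Lemma~\ref{lem:play} is a form of the known minimal variation property of the play operator; see \cite{Loch}. The idea of computing the conjugate on $C_b(\Omega)'$ and then excluding its elements that are not measures is taken from \cite{Owari}.

\section{Robust Entropic Functionals}\label{sec:two}

\subsection{Preliminaries}

Let $\Omega$ be the Polish space of continuous $\omega:[0,T]\to\R$ with $\omega_0=0$, with the uniform norm $\|\cdot\|$. Let $S$ be the coordinate process and $(\FC_t)$ its filtration. We write $C_b(\Omega)$ and $B_b(\Omega)$ for the bounded continuous and bounded Borel functions. Probability measures carry the weak topology, and $C$ denotes constants that may change from line to line. For time changes of continuous martingales we refer to \cite[Ch.~V, \S1]{RY}.

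\begin{lemma}[{\cite[Th.~7.10.6]{Bog}}]\label{lem:tight}
A functional $\nu\in C_b(\Omega)'$ is given by a finite Borel measure iff for every $\eta>0$ there is a compact $K\subset\Omega$ such that $|\nu(F)|\le\eta$ for all $F\in C_b(\Omega)$ with $|F|\le1$ and $F|_K=0$.
\end{lemma}

\paragraph{Semistatic strategies.}
Fix maturities $0=T_0<T_1<\dots<T_N=T$ and distributions $\mu_1,\dots,\mu_N$ on $\R$. We suppose that
\begin{equation}\label{eq:A1}
\text{the $\mu_i$ are centred and increase in convex order, and }
\int|x|^p\,d\mu_N<\infty\text{ for some }p>4.
\end{equation}
Let $\MC_\mu$ be the set of probabilities on $\Omega$ under which $S$ is a martingale and $S_{T_i}\sim\mu_i$ for all $i$. By \cite{Strassen} there is a discrete-time martingale with these marginals. Every such martingale can be realised in a Brownian filtration at the times $T_i$, and conditional expectations interpolate it continuously. Hence $\MC_\mu\neq\emptyset$. The inequalities of Doob and Burkholder--Davis--Gundy give
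\begin{equation}\label{eq:mom}
\sup_{Q\in\MC_\mu}\E_Q\bigl[\|S\|^p+\qv S_T^{p/2}\bigr]<\infty.
\end{equation}

Let $\DC$ be the vector space of gains
\[
\xi=H\bullet S_T+\sum\nolimits_{i\le N}\bigl(f_i(S_{T_i})-\mu_i(f_i)\bigr),
\]
where the $f_i$ are continuous with $|f_i(x)|\le C(1+x^4)$, and $H$ is adapted, has left-continuous paths of finite variation, and satisfies $|H|\le C(1+\|S\|^3)$. As in \cite{DS}, $H\bullet S$ is defined for every path as a Riemann--Stieltjes integral. Under $Q\in\MC_\mu$ it is the It\^o integral, so \eqref{eq:mom} gives $\E_Q[\xi]=0$ for all $\xi\in\DC$.

\paragraph{The play operator.}
For $r>0$ and $\omega\in\Omega$ there is a unique decomposition $\omega=h^r+y^r$ in which $h^r$ is continuous and of finite variation, $h^r_0=0$, $|y^r|\le r$, and $y^r\,dh^r=r\,|dh^r|$. This is Skorokhod reflection in $[-r,r]$; it is adapted, and can also be started from any point of the interval \cite{KLRS}. Let $L^r_{s,t}(\omega)$ be the total variation of $h^r$ on $[s,t]$. Integration by parts yields
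\begin{equation}\label{eq:play}
\tfrac12(\omega_t-\omega_s)^2-\int_s^t(h^r_u-\omega_s)\,d\omega_u
=rL^r_{s,t}(\omega)+\tfrac12(y^r_t)^2-\tfrac12(y^r_s)^2 .
\end{equation}

\begin{lemma}\label{lem:play}
If $\|\omega-\omega'\|\le\eps$, then $L^{r+\eps}_{s,t}(\omega')\le L^r_{s,t}(\omega)+2(r+\eps)$ for all $s\le t$.
\end{lemma}

\begin{proof}
Put $h=h^r(\omega)$, $h'=h^{r+\eps}(\omega')$ and $D=h'-h$. Since $|\omega'-h|\le r+\eps$, we have $|D|\le2(r+\eps)$. For the same reason, $h'$ increases only on $\{D\le0\}$ and decreases only on $\{D\ge0\}$. Thus $d|D|\le|dh|-|dh'|$ on $\{D\ne0\}$. On $\{D=0\}$ the measure $dD$ vanishes, because $D$ is continuous and of finite variation, so the same inequality holds there. Now integrate over $[s,t]$.
\end{proof}

\subsection{The functionals}

We suppose that
\begin{equation}\label{eq:A2}
a:[0,T]\times\R\to[\underline a,\overline a]\subset(0,\infty)\text{ is Lipschitz},
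\end{equation}
and let $P_0$ be the law of the solution of $dX_t=\sqrt{a(t,X_t)}\,dW_t$, $X_0=0$. A probability $P$ on $\Omega$ belongs to $\PC_\eps$ if some coupling of $P_0$ and $P$ is carried by $\{(\omega,\omega'):\|\omega-\omega'\|\le\eps\}$. Define $I_\eps$ by \eqref{eq:I}, and put
\[
\EC_\eps(Q):=\inf_{P\in\PC_\eps}\EC(Q|P),
\]
where $\EC(Q|P)=\E_Q[\log(dQ/dP)]$ if $Q\ll P$ and $\EC(Q|P)=\infty$ otherwise. We have $I_\eps(0)\le0$. Whenever $I_\eps(0)>-\infty$, the functional $I_\eps$ is real-valued, increasing, convex and $1$-Lipschitz on $B_b(\Omega)$. The inequality $\log\E_P[e^F]\ge\E_Q[F]-\EC(Q|P)$ gives the weak duality
\begin{equation}\label{eq:weak}
I_\eps(\Psi)\ge\E_Q[\Psi]-\eps^2\EC_\eps(Q),\qquad Q\in\MC_\mu,\ \Psi\in L_1(Q).
\end{equation}
No converse for fixed $\eps$ will be needed. We bound $\EC_\eps$ by the following lemma.

\begin{lemma}\label{lem:entropy}
Let $X$ be a continuous semimartingale with $X_0=0$, $d\qv X_t=a(t,X_t)dt$, and finite variation part $\int\vartheta\,d\qv X$. If $M$ is an $\Omega$-valued random variable with $\|M-X\|\le\eps$, then
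\[
\EC_\eps(\Law M)\le\frac12\E\int_0^T\vartheta^2\,d\qv X.
\]
\end{lemma}

\begin{proof}
Suppose that the right side, call it $e$, is finite. Let $X^j$ follow $X$ until $\int\vartheta^2d\qv X$ reaches $j$, and solve the driftless equation afterwards. Girsanov's theorem gives a measure $\PP^j$ under which $X^j$ has law $P_0$, with $\EC(\PP|\PP^j)\le e$. Relative entropy decreases under Markov kernels and is lower semicontinuous, so $\EC(\Law X|P_0)\le e$.

Let $\mathsf K(\omega,\cdot)$ be the conditional law of $M$ given $X=\omega$. Replace it by $\delta_\omega$ whenever it is not carried by the closed $\eps$-ball around $\omega$. Then $P_0\mathsf K\in\PC_\eps$ and $\EC(\Law M|P_0\mathsf K)\le\EC(\Law X|P_0)$.
\end{proof}

We next define $\ell$. Let $(\iota,\sn,\cs)$ stand either for $(1,\sinh x,\cosh x)$ with $x>0$, or for $(-1,\sin x,\cos x)$ with $0<x<\pi/2$. Put $k=\iota(\sn\cs-x)>0$ and
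\begin{equation}\label{eq:param}
A=\frac{\iota k^2}{\cs^2},\qquad G=\frac{\iota k^2}2,\qquad
\sv=\frac{2\sn\cs^3}{x+\sn\cs},\qquad b=\frac xk,\qquad
w=\frac{\sn\cs}k=b+\iota .
\end{equation}
From $dk/dx=2\sn^2$ one finds $dG/dx=2\iota k\sn^2$ and $dA/dx=4\iota k\sn^2/\sv$. Along the two branches, $A$ runs exactly once through $\R\setminus\{0\}$. We regard $G,\sv,b,w$ as functions of $A$, and set $G(0)=0$, $\sv(0)=1$. Writing $\sv=2\cs^2/(1+x/(\sn\cs))$ shows that $\sv$ is an increasing homeomorphism of $\R$ onto $(0,\infty)$. Since $G'=\sv/2$, the function $G$ is increasing and strictly convex. Define
\begin{equation}\label{eq:ell}
\ell(v):=\sup_{A\in\R}\bigl(\tfrac12Av-G(A)\bigr),\quad v\ge0;
\qquad\text{then}\quad
\ell(\sv)=\tfrac12A\sv-G=\frac{k^3}{2(x+\sn\cs)} .
\end{equation}
Thus $\ell$ is convex, continuous and nonnegative on $[0,\infty)$, and vanishes only at $1$. Letting $x\to\pi/2$, $0$ and $\infty$ gives \eqref{eq:ellasym}. For $Q\in\MC_\mu$ we define $J(Q)$ by \eqref{eq:J} if $\qv S$ is $Q$-a.s.\ absolutely continuous, and set $J(Q)=\infty$ otherwise. In the first case, $J(Q)<\infty$ iff $\E_Q\int_0^Tv_t^2dt<\infty$.

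Part (1) of the next lemma serves the upper bound for $I_\eps$, and part (2) the lower bound.

\begin{lemma}\label{lem:cell}
Fix $A\ne0$.
\begin{enumerate}
\item Let $\phi(z)=\cosh kz$ if $A>0$, and $\phi(z)=\cos kz$ if $A<0$. On $[-b,b]$ we have $\phi>0$ and $\phi''=2G\phi$, and $(\phi'/\phi)(\pm b)=\pm Aw$.
\item The function $\alpha(y)=1+A(w^2-y^2)$ is positive on $[-w,w]$, and $g(y)=\int_0^y(1-1/\alpha)$ is a homeomorphism of $[-w,w]$ onto $[-1,1]$ with $g'(\pm w)=0$. The averages of $\alpha^{-2}$ and $\frac12A^2y^2\alpha^{-2}$ over $[-w,w]$ are $1/\sv$ and $\ell(\sv)/\sv$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from $kb=x$ and $Aw=\iota k\sn/\cs$. For (2), note that $\alpha(y)=\cs^2-Ay^2$. The function $m=\phi'/(A\phi)$ maps $[-b,b]$ onto $[-w,w]$, and $m'=\alpha(m)=\cs^2/\phi^2>0$. Substituting $y=m(z)$,
\[
\int_0^w\frac{dy}\alpha=b,\qquad
\int_0^w\frac{dy}{\alpha^2}=\int_0^b\frac{\phi^2}{\cs^2}\,dz
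=\frac{x+\sn\cs}{2k\cs^2}=\frac w\sv .
\]
So $g(w)=w-b=\iota$, while $g$ is odd and $g'$ has the sign of $A$ on $(-w,w)$. Finally, $\frac12A^2y^2\alpha^{-2}=\frac A2(y/\alpha)'-G\alpha^{-2}$ has average $A/2-G/\sv=\ell(\sv)/\sv$.
\end{proof}

\subsection{A Limit Theorem}

\begin{theorem}[Limit of the robust entropy]\label{thm:limit}
Suppose \eqref{eq:A1} and \eqref{eq:A2}.
\begin{enumerate}
\item The sets $\{Q\in\MC_\mu:J(Q)\le c\}$, $c\in\R$, are compact, and their union is dense in $\MC_\mu$.
\item For every $\Psi\in C_b(\Omega)$,
\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}I_\eps(\Psi)=I(\Psi):=\max_{Q\in\MC_\mu}\bigl(\E_Q[\Psi]-J(Q)\bigr).
\end{equation}
\item $\eps^2\EC_\eps$ $\Gamma$-converges to $J$ on $\MC_\mu$. That is, $\liminf_\eps\eps^2\EC_\eps(Q_\eps)\ge J(Q)$ whenever $Q_\eps\to Q$ in $\MC_\mu$, and each $Q\in\MC_\mu$ is the limit of some $Q_\eps\in\MC_\mu$ with $\eps^2\EC_\eps(Q_\eps)\to J(Q)$.
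\end{enumerate}
\end{theorem}

As a check, let $a\equiv1$ and $\mu_N=\delta_0$. Then $\MC_\mu$ consists of the point mass $Q$ at the zero path, and $\EC_\eps(Q)=-\log P_0(\|S\|\le\eps)$. The theorem returns the Brownian small ball asymptotics $\pi^2T/(8\eps^2)$.

\begin{remark}[Transaction costs]\label{rem:BS}
By \eqref{eq:param}, $G(A)=\frac12A(1+\Sigma(A))$ with $\Sigma=\iota\sn^2$, and differentiation gives
\[
\Sigma'(A)=\frac{\Sigma(A)+1}{2\sqrt{A\Sigma(A)}-A},\qquad\Sigma(0)=0 .
\]
This is the equation defining the volatility correction in \cite{BS}; an implicit solution equivalent to \eqref{eq:param} is in \cite{CNPP}. One expects ambiguity to be at least as costly as a half-spread $\eps$, because a shadow price is an admissible perturbation. What is less expected is that the same nonlinearity results when the reference path is hidden and the perturbation may anticipate it. Continuity of the perturbed paths is used essentially, through \eqref{eq:play}. We make no claim for perturbations with jumps, or for several assets.
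\end{remark}

\subsection{Proof of Theorem~\ref{thm:limit}}

We begin with the dual measures. Put $\kappa=p/2-1>1$. Call a continuous martingale $M$, on some filtered space satisfying the usual conditions, \emph{regular} if $\Law M\in\MC_\mu$, $d\qv M_t=v_tdt$, and there are constants $\delta,C>0$ and stopping times $\zeta_i\in[T_{i-1},T_i-\delta]$ such that
\begin{equation}\label{eq:reg}
C^{-1}\le v_t\le C(1+\qv M_t)^\kappa\ \text{ on }[T_{i-1},\zeta_i),
\qquad v_t=0\ \text{ on }[\zeta_i,T_i).
\end{equation}
Then $\int_0^T v_t^2dt\le C(1+\qv M_T)^{p/2}$, so $J(\Law M)<\infty$ by \eqref{eq:mom}.

\begin{lemma}\label{lem:reg}
For $Q\in\MC_\mu$ there are regular martingales $M^\delta$ with $\Law M^\delta\to Q$ as $\delta\downarrow0$. If $J(Q)<\infty$, then also $J(\Law M^\delta)\to J(Q)$.
\end{lemma}

\begin{proof}
Work under $Q$, with the augmented filtration. Consider one period $[T_{i-1},T_i]$, relabelled as $[0,D]$, and let $V_t$ be the quadratic variation of $S$ accumulated since its start. Put $\tau_u=\inf\{t:V_t>u\}\wedge D$ for $0\le u\le\infty$, and $\tau_u=0$ for $u<0$. For small $\delta$, let $\lambda=1-\delta\kappa/((\kappa-1)D)$ and
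\[
\Theta(u)=\frac\lambda\delta\int_{u-\delta}^u\tau_s\,ds+\int_0^u(1+s/\delta)^{-\kappa}ds,\qquad u\ge0 .
\]
This clock is adapted to $(\FC_{\tau_u})$, starts at $0$, and stays below $D-\delta$. Its derivative satisfies
\begin{equation}\label{eq:Theta}
(1+u/\delta)^{-\kappa}\le\Theta'(u)=\frac\lambda\delta(\tau_u-\tau_{u-\delta})+(1+u/\delta)^{-\kappa}\le\frac D\delta+1 .
\end{equation}
Set $\Theta^{-1}(t)=\infty$ for $t\ge\Theta(\infty)$. Then $\rho_t=\tau_{\Theta^{-1}(t)}$ is an increasing right-continuous family of stopping times, which first equals $D$ at $\zeta=\Theta(V_D)$. On each interval over which $\rho$ jumps, $V$ is constant, and hence so is $S$. Therefore $M^\delta_t=S_{\rho_t}$ is a continuous $(\FC_{\rho_t})$-martingale with quadratic variation $U_t=\Theta^{-1}(t)\wedge V_D$. The density $v^\delta$ of $U$ is $1/\Theta'(U_t)$ before $\zeta$ and $0$ afterwards. Concatenating the periods gives $M^\delta_{T_i}=S_{T_i}$ for all $i$, and $M^\delta$ is regular by \eqref{eq:Theta}.

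As $\delta\downarrow0$ we have $\Theta(u)\to\tau_{u-}$ for all $u>0$. Hence $U\to V$ pointwise, and uniformly by monotonicity. Since $u\mapsto S_{\tau_u}$ is continuous, $\|M^\delta-S\|\to0$ a.s.

Now let $J(Q)<\infty$ and $dV_t=v_tdt$. For $\delta\le u\le V_D$, the Cauchy--Schwarz inequality gives $\delta^2\le(\tau_u-\tau_{u-\delta})\int_{\tau_{u-\delta}}^{\tau_u}v_t^2dt$. Consequently
\[
\int_0^D(v^\delta_t)^2dt=\int_0^{V_D}\frac{du}{\Theta'(u)}
\le2^\kappa\delta+\frac1\lambda\int_0^Dv_t^2dt .
\]
Together with $U\to V$, this shows that a.s.\ $v^\delta\to v$ in $L_2[0,D]$, first weakly and then in norm. As $\ell$ is continuous with quadratic growth, the time integrals in \eqref{eq:J} converge a.s. They are dominated by $C(1+\int_0^Tv_t^2dt)$, so their expectations converge.
\end{proof}

\begin{proposition}[Exactly calibrated approximation]\label{prop:rec}
For $Q\in\MC_\mu$ there are $Q_\eps\in\MC_\mu$ with $Q_\eps\to Q$ and $\limsup_\eps\eps^2\EC_\eps(Q_\eps)\le J(Q)$.
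\end{proposition}

\begin{proof}
We may suppose $J(Q)<\infty$. By Lemma~\ref{lem:reg} and a diagonal argument, we may also suppose $Q=\Law M$ with $M$ regular. Enlarge the space to carry an independent Brownian motion $B$, and write $a_t=a(t,M_t)$. Fix $r\in(0,1)$ and put $\eps_i=r^{N+1-i}\eps$ for $1\le i\le N+1$.

For $n\ge1$ let $\zeta_i^n=\zeta_i\wedge\inf\{t\ge T_{i-1}:\qv M_t\ge n\}$. By \eqref{eq:reg}, $\sv^{-1}(v_t/a_t)$ is bounded on $[T_{i-1},\zeta_i^n)$. Approximating it boundedly in measure, we find an adapted step process $A$, with finitely many nonzero values and a deterministic grid containing the $T_i$, such that
\begin{equation}\label{eq:step}
\sum_i\E\int_{T_{i-1}}^{\zeta_i^n}\left(\Bigl|\frac{v_t}{a_t\sv(A_t)}-1\Bigr|
+\Bigl|\frac{v_t\,\ell(\sv(A_t))}{\sv(A_t)}-a_t\ell\Bigl(\frac{v_t}{a_t}\Bigr)\Bigr|\right)dt\le\frac1n .
\end{equation}
We shall construct a continuous semimartingale $X$ with $X_0=0$, and a continuous, strictly increasing, adapted clock $\theta$, such that
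\begin{equation}\label{eq:goal}
\theta_{T_i}=T_i,\qquad d\qv X_t=a(\theta_t,X_t)\,d\theta_t,\qquad
|M-X|\le\eps_{i+1}\ \text{ on }[T_{i-1},T_i].
\end{equation}
The finite variation part of $X$ will be written $\int\vartheta\,d\qv X$, and we call $\frac12\int\vartheta^2d\qv X$ the energy. Suppose the construction is complete up to $T_{i-1}$, so that $|M-X|\le\eps_i$ at that time. The next period has two phases.

\emph{First phase.} On each grid cell, take the functions $\alpha,g$ of Lemma~\ref{lem:cell} for the current value of $A$. Let $Y$ be driven by $dM/\eps_i$ and reflected in $[-w,w]$, starting the cell at $g^{-1}((M-X)/\eps_i)$. Set $X=M-\eps_ig(Y)$. Then $X$ is continuous and $|M-X|\le\eps_i$. Since $g'(\pm w)=0$, It\^o's formula gives
\[
dX=\frac{dM}{\alpha(Y)}+\vartheta\,d\qv X,\qquad
d\qv X=\frac{d\qv M}{\alpha(Y)^2},\qquad\vartheta=\frac{AY}{\eps_i}.
\]
Define $\theta$ by the ordinary differential equation $d\theta=d\qv X/a(\theta,X)$. The phase ends at
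\[
\eta_i=\zeta_i^n\wedge\inf\{t\ge T_{i-1}:|\theta_t-t|\ge\delta/2\}.
\]

\emph{Second phase.} On $[\eta_i,T_i]$ let $\theta$ be affine with $\theta_{T_i}=T_i$. Its slope $\chi$ lies in $[\frac12,\frac32]$, because $T_i-\eta_i\ge\delta$. With $\lambda=\pi/(2\eps_{i+1})$ and $Z=\lambda(M-X)$, solve
\[
dX=\sqrt{\chi a(\theta,X)}\,dB+\lambda\bigl(v+\chi a(\theta,X)\bigr)\tan Z\,dt .
\]
Initially $|Z|\le r\pi/2$, and the coefficients are locally Lipschitz in $X$ while $|Z|<\pi/2$. Let $V_t=\lambda^2\int_{\eta_i}^t(v+\chi a(\theta,X))ds$, and let $K$ be the local martingale part of $\int_{\eta_i}^t\tan Z\,dZ$. Then $d\qv K=\tan^2Z\,dV$, and
\begin{equation}\label{eq:cos}
0\le-\log\cos Z_t=-\log\cos Z_{\eta_i}+\tfrac12V_t+K_t-\tfrac12\qv K_t .
\end{equation}
Put $K^*=\sup_t(K_t-\frac14\qv K_t)$. The maximal inequality for $\exp(\frac12K-\frac18\qv K)$ gives $\PP(K^*>y)\le e^{-y/2}$. By \eqref{eq:cos}, $|Z|$ never reaches $\pi/2$, so the solution exists up to $T_i$ and \eqref{eq:goal} holds. With $C_r=-\log\cos(r\pi/2)$ we also get
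\begin{equation}\label{eq:K}
\qv K_{T_i}\le4C_r+2V_{T_i}+4K^*,\qquad
\vartheta^2d\qv X=\Bigl(1+\frac v{\chi a(\theta,X)}\Bigr)d\qv K .
\end{equation}
In particular, $K$ is a true martingale.

\emph{Averaging in the first phase.} Fix $n$. For a continuous $\varphi$ on $[-w,w]$ with average $\bar\varphi$, choose $F$ with $F''=2(\varphi-\bar\varphi)$ and $F'(\pm w)=0$. Within a cell,
\[
\int_s^t(\varphi(Y)-\bar\varphi)\,d\qv M=\eps_i^2\bigl(F(Y_t)-F(Y_s)\bigr)-\eps_i\int_s^tF'(Y)\,dM .
\]
The supremum over $t$ of the absolute value is $O(\eps)$ in $L_2$. There are finitely many cells and values of $A$. Taking $\varphi=\frac12A^2y^2\alpha^{-2}$, Lemma~\ref{lem:cell} and \eqref{eq:step} give
\begin{equation}\label{eq:en1}
\limsup_\eps\frac{\eps^2}2\E\int_{T_{i-1}}^{\eta_i}\vartheta^2d\qv X
\le r^{-2N}\Bigl(\E\int_{T_{i-1}}^{\zeta_i}a_t\ell(v_t/a_t)\,dt+\frac1n\Bigr).
\end{equation}
Taking $\varphi=\alpha^{-2}$ shows that $\int_{T_{i-1}}^t(d\qv X_s-v_s\,ds/\sv(A_s))\to0$ in probability, uniformly in $t\le\eta_i$. For fixed $n$ both measures have bounded mass, and $1/a_s$ is a bounded continuous process that does not depend on $\eps$. The convergence therefore persists after inserting the factor $1/a_s$. By \eqref{eq:step},
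\[
\Delta_i:=\sup_{T_{i-1}\le t\le\eta_i}\Bigl|\int_{T_{i-1}}^t\frac{d\qv X_s}{a_s}-(t-T_{i-1})\Bigr|
\quad\text{satisfies}\quad\limsup_\eps\E[\Delta_i]\le\frac1n .
\]
In the first phase, \eqref{eq:A2} gives $|\theta_t-t|\le\Delta_i+C\int_{T_{i-1}}^t(|\theta_s-s|+\eps)\,d\qv X_s$. Since $\qv X_T\le\overline aT$, Gronwall's lemma yields $|\theta_t-t|\le C(\Delta_i+\eps)$, with $C$ depending only on $a$ and $T$. This bound extends to the second phase, where $\theta$ is affine. Thus, as $\eps\to0$ and then $n\to\infty$,
\begin{equation}\label{eq:clock}
\sup_t|\theta_t-t|\to0\ \text{ and }\ \chi\to1\ \text{ in probability},\qquad
\PP(\eta_i\ne\zeta_i)\to0 .
\end{equation}

\emph{Energy of the second phase.} By \eqref{eq:reg} and \eqref{eq:K}, $\eps^2$ times this energy is at most
\[
C(1+\qv M_T)^\kappa(1+\qv M_T+K^*),
\]
with $C$ independent of $n$ and of $\eps\le1$. These bounds are uniformly integrable, by \eqref{eq:mom} and the tail estimate for $K^*$. So the event $\{\eta_i\ne\zeta_i\}$ contributes nothing in the iterated limit. The complementary event is known at time $\eta_i$, and on it $v=0$ throughout the phase. By \eqref{eq:cos}, its contribution to the expected energy is at most $C_r+\frac12\E[V_{T_i};\,\eta_i=\zeta_i]$. Since $\eps^2\lambda^2/2\le r^{-2N}\ell(0)$, we conclude from \eqref{eq:clock} that
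\begin{equation}\label{eq:en2}
\limsup_n\limsup_\eps\frac{\eps^2}2\E\int_{\eta_i}^{T_i}\vartheta^2d\qv X
\le r^{-2N}\,\E\int_{\zeta_i}^{T_i}a_t\ell(0)\,dt .
\end{equation}

\emph{Conclusion.} Let $\hat M=M\circ\theta^{-1}$ and $\hat X=X\circ\theta^{-1}$. By optional sampling and $\theta_{T_i}=T_i$, we have $\Law\hat M\in\MC_\mu$. By \eqref{eq:clock}, this law tends to $Q$ in the iterated limit. By \eqref{eq:goal}, Lemma~\ref{lem:entropy} applies to $(\hat M,\hat X)$, and the time change leaves the energy unchanged. Summing \eqref{eq:en1} and \eqref{eq:en2} over $i$ gives
\[
\limsup_n\limsup_\eps\eps^2\EC_\eps(\Law\hat M)\le r^{-2N}J(Q).
\]
A diagonal choice of $n\to\infty$ and $r\uparrow1$ completes the proof.
\end{proof}

We turn to hedging. Put $\bar I(F)=\limsup_\eps I_\eps(F)$ for $F\in B_b(\Omega)$. Proposition~\ref{prop:rec}, Lemma~\ref{lem:reg} and \eqref{eq:weak} give
\begin{equation}\label{eq:lower}
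\liminf_\eps I_\eps(\Psi)\ge\sup_{Q\in\MC_\mu}\bigl(\E_Q[\Psi]-J(Q)\bigr)>-\infty,\qquad\Psi\in C_b(\Omega).
\end{equation}
Hence $\bar I$ is real-valued, convex and $1$-Lipschitz on $B_b(\Omega)$, and $\bar I(F)\le\sup F$.

By a \emph{variance swap} we mean a claim
\[
\Phi=\sum_{j<n}\Bigl(\tfrac12A_j(S_{\tau_{j+1}}-S_{\tau_j})^2-G(A_j)\int_{\tau_j}^{\tau_{j+1}}a(t,S_t)\,dt\Bigr),
\]
where $\tau_0\le\dots\le\tau_n\le T$ are stopping times, $S$ is uniformly bounded up to $\tau_n$, and each $A_j$ is bounded and $\FC_{\tau_j}$-measurable.

\begin{lemma}\label{lem:swap}
Every variance swap $\Phi$ satisfies $\bar I(\Phi)\le0$.
\end{lemma}

\begin{proof}
By uniform approximation, we may suppose that the $A_j$ take values in a finite set $\mathcal A\subset\R\setminus\{0\}$. Write $w_j=w(A_j)$ and $b_j=b(A_j)$, and use the bounded strategy
\[
H_t=\sum_{j<n}A_j\bigl(h_t^{\eps w_j}-S_{\tau_j}\bigr)1_{(\tau_j,\tau_{j+1}]}(t).
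\]
Let $\|\omega-\omega'\|\le\eps\le1$. If $A>0$ then $w=b+1$, and if $A<0$ then $b=w+1$. In both cases Lemma~\ref{lem:play} gives $AL^{\eps w}_{s,t}(\omega')\le AL^{\eps b}_{s,t}(\omega)+C\eps$. With $t_j=\tau_j(\omega')$ and $A_j=A_j(\omega')$, it follows from \eqref{eq:play} and \eqref{eq:A2} that
\begin{equation}\label{eq:path}
(\Phi-H\bullet S_T)(\omega')\le C\eps+\sum_{j<n}\Bigl(\eps A_jw_jL^{\eps b_j}_{t_j,t_{j+1}}(\omega)-G(A_j)\int_{t_j}^{t_{j+1}}a(t,\omega_t)\,dt\Bigr).
\end{equation}
For $A\in\mathcal A$ define
\[
\Lambda^A_t=\log\phi(y_t^{\eps b}/\eps)+\frac{Aw}\eps L^{\eps b}_{0,t}-\frac{G(A)}{\eps^2}\int_0^ta(s,S_s)\,ds .
\]
By It\^o's formula and Lemma~\ref{lem:cell}(1), under $P_0$,
\begin{equation}\label{eq:Lambda}
\Lambda^A=K^A-\tfrac12\qv{K^A},\qquad
K^A=\frac1\eps\int\frac{\phi'}\phi(y^{\eps b}/\eps)\,dS,\qquad
d\qv{K^A}_t\le C\eps^{-2}dt .
\end{equation}
The $t_j$ and $A_j$ may depend on the whole of $\omega$. We therefore let $\Xi$ be the supremum of $\sum_{j<n}(\Lambda^{A_j}_{t_{j+1}}-\Lambda^{A_j}_{t_j})$ over \emph{all} $t_0\le\dots\le t_n$ in $[0,T]$ and all $A_j\in\mathcal A$. As $\log\phi$ is bounded, \eqref{eq:path} gives
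\[
I_\eps(\Phi)\le C\eps+\eps^2\log\E_{P_0}[e^\Xi].
\]

Divide $[0,T]$ into $m=\lceil T/\eps^2\rceil$ equal cells, and let $O$ be the largest oscillation of any $\Lambda^A$ over a cell. By \eqref{eq:Lambda}, each of these oscillations has Gaussian tails, uniformly in $\eps$. So $\E_{P_0}[e^{\lambda O}]\le C_\lambda m$ for every $\lambda>0$. Rounding the $t_j$ down to the grid changes the sum by at most $2nO$.

There are at most $C(m+1)^{n+1}$ choices of grid times and weights. For each, the sum equals $K_T-\frac12\qv K_T$ for a continuous martingale $K$ with $\qv K_T\le C\eps^{-2}$. For $q>1$, its exponential thus has $q$-th moment at most $e^{Cq(q-1)/\eps^2}$. Bounding the maximum over the choices by their sum and using H\"older's inequality, we get
\[
\E_{P_0}[e^\Xi]\le C_q\,(m+1)^{n+2}\,e^{C(q-1)/\eps^2}.
\]
Hence $\bar I(\Phi)\le C(q-1)$, and we let $q\downarrow1$.
\end{proof}

\begin{proposition}\label{prop:conj}
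Let $\nu\in C_b(\Omega)'$ and $c\in\R$ satisfy $\nu\le\bar I+c$ on $C_b(\Omega)$. Then $\nu$ is a measure $Q\in\MC_\mu$, and $J(Q)\le c$.
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, extend $\nu$ linearly to $B_b(\Omega)$, keeping $\nu\le\bar I+c$. Scaling gives $\nu(F)\le\sup F$, so $\nu$ is a finitely additive probability. Scaling also gives $\nu(\xi)=0$ for bounded $\xi\in\DC$. By Lemma~\ref{lem:swap}, $\nu(\Phi)\le c$ for every variance swap $\Phi$.

\emph{Countable additivity.} Fix $\delta>0$. Let $\sigma_0=0$ and $\sigma_{j+1}=\inf\{t\ge\sigma_j:|S_t-S_{\sigma_j}|=\delta\}\wedge T$. For $s>0$ let $E_j=\{\sigma_{j+1}<T,\ \sigma_{j+1}\le\sigma_j+s\}$. Consider the swap with times $\sigma_0,\dots,\sigma_n$ and weights $1$, and the swap with times $\sigma_j$, $\sigma_{j+1}\wedge(\sigma_j+s)$ and weight $A>0$. They give
\[
\tfrac12n\delta^2\,\nu(\sigma_n<T)\le c+G(1)\overline aT,\qquad
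\tfrac12A\delta^2\,\nu(E_j)\le c+G(A)\overline as .
\]
Let $m_s(\omega)=\sup_{|t-t'|\le s}|\omega_t-\omega_{t'}|$. An interval over which the path moves by more than $3\delta$ contains some $[\sigma_j,\sigma_{j+1}]$ with $\sigma_{j+1}<T$. Hence
\[
\{m_s>3\delta\}\subset\{\sigma_n<T\}\cup\bigcup\nolimits_{j<n}E_j .
\]
Letting $s\to0$, then $A\to\infty$, then $n\to\infty$, we obtain $\lim_{s\to0}\nu(m_s>3\delta)=0$.

Given $\eta>0$, choose $s_j>0$ with $\nu(m_{s_j}>1/j)\le2^{-j}\eta$. The closed sets $K_n=\bigcap_{j\le n}\{m_{s_j}\le1/j\}$ satisfy $\nu(K_n^c)\le\eta$. By the Arzel\`a--Ascoli theorem, $K=\bigcap_nK_n$ is compact, and every sequence $\omega_n\in K_n$ has a cluster point in $K$. So if $F\in C_b(\Omega)$ vanishes on $K$ and $|F|\le1$, then $\sup_{K_n}|F|\to0$, whence $|\nu(F)|\le\eta$.

By Lemma~\ref{lem:tight}, $\nu$ agrees on $C_b(\Omega)$ with a probability measure $Q$. Approximation from above and below by continuous functions extends $\nu(F)=\E_Q[F]$ to all $F\in B_b(\Omega)$ that are continuous at $Q$-almost every point.

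\emph{Identification.} Bounded static gains show that $S_{T_i}\sim\mu_i$ under $Q$. Let $\rho_R=\inf\{t:|S_t|\ge R\}\wedge T$. Since $R\mapsto\E_Q[\rho_R]$ is monotone, for all but countably many $R$ we have $\rho_R=\rho_{R+}$ $Q$-a.s., and then $\rho_R$ is continuous at $Q$-almost every path. Take such an $R$, and let $A=\sum_jA_j1_{(t_j,t_{j+1}]}$, with deterministic $t_j$ and $\FC_{t_j}$-measurable $A_j\in C_b(\Omega)$.

The gain $A\bullet S_{\rho_R}$ is bounded and $Q$-a.s.\ continuous, so its expectation is $0$. Thus $S$ is a $Q$-local martingale. The variance swap with times $t_j\wedge\rho_R$ and weights $A_j1_{\{t_j<\rho_R\}}$ is also $Q$-a.s.\ continuous, since the indicators do not affect its value. Therefore
\begin{equation}\label{eq:test}
\E_Q\int_0^{\rho_R}\Bigl(\tfrac12A_t\,d\qv S_t-G(A_t)a(t,S_t)\,dt\Bigr)\le c .
\end{equation}
Taking $A\equiv1$ and $R\to\infty$ gives $\E_Q\qv S_T<\infty$, so $Q\in\MC_\mu$. We can now replace $\rho_R$ by $T$. Bounded approximation in the finite measure $dQ\,(dt+d\qv S_t)$ extends \eqref{eq:test} to all bounded predictable $A$.

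The singular part of $d\qv S$ is carried by a predictable set $D$ whose sections are Lebesgue-null. Taking $A=n1_D$ and $n\to\infty$ shows that this part vanishes, so $d\qv S_t=v_tdt$. Finally, let $A_t$ maximise $\frac12Av_t-G(A)a(t,S_t)$ over $|A|\le n$. Monotone convergence and \eqref{eq:ell} give $J(Q)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\bar I^*(\nu)=\sup_{\Psi\in C_b(\Omega)}(\nu(\Psi)-\bar I(\Psi))$ for $\nu\in C_b(\Omega)'$. By \eqref{eq:lower} and Proposition~\ref{prop:conj}, $\bar I^*$ equals $J$ on $\MC_\mu$ and $+\infty$ elsewhere. Its sublevel sets are bounded and weak* closed, hence compact. With Lemma~\ref{lem:reg}, this proves (1).

A continuous convex function has a subgradient at every point, so $\bar I(\Psi)=\max_\nu(\nu(\Psi)-\bar I^*(\nu))$. With \eqref{eq:lower}, this proves (2).

If $Q_\eps\to Q$ in $\MC_\mu$, then \eqref{eq:weak} gives $\liminf_\eps\eps^2\EC_\eps(Q_\eps)\ge\E_Q[\Psi]-\bar I(\Psi)$ for all $\Psi\in C_b(\Omega)$. The supremum of the right side is $\bar I^*(Q)=J(Q)$. With Proposition~\ref{prop:rec}, this proves (3).
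\end{proof}

\section{Semistatic Robust Utility Indifference Valuation}\label{sec:three}

We now read $S$ as the discounted price of an asset, measured from its initial value. An investor with risk aversion $\gamma>0$ and capital $x$, who has sold the claim $\Psi$, obtains the utility
\[
u_\Psi(x)=\sup_{\xi\in\DC}\inf_{P\in\PC_\eps}\E_P\bigl[-e^{-\gamma(x+\xi-\Psi)}\bigr].
\]
Following \cite{Owari}, the indifference prices are
\[
p^{\rm sell}_{\eps,\gamma}(\Psi)=\inf\{x:u_\Psi(x)\ge u_0(0)\},\qquad
p^{\rm buy}_{\eps,\gamma}(\Psi)=-p^{\rm sell}_{\eps,\gamma}(-\Psi).
\]
Let $J_*=\min_{\MC_\mu}J$, and let $\MC_\mu^*$ be the set of minimisers. By Theorem~\ref{thm:limit}, $J_*$ is finite and $\MC^*_\mu$ is nonempty and compact. For $0<\beta<\infty$ put
\[
p_\beta(\Psi)=\max_{Q\in\MC_\mu}\Bigl(\E_Q[\Psi]-\frac{J(Q)-J_*}\beta\Bigr),
\]
and let $p_0(\Psi)=\max_{Q\in\MC_\mu^*}\E_Q[\Psi]$ and $p_\infty(\Psi)=\sup_{Q\in\MC_\mu}\E_Q[\Psi]$. The last quantity is the model-free upper bound.

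\begin{theorem}[Three regimes]\label{thm:price}
Suppose \eqref{eq:A1} and \eqref{eq:A2}. Let $\Psi:\Omega\to\R$ be continuous with $|\Psi|\le C(1+\|S\|^2)$. Let $\eps\downarrow0$, and let $\gamma=\gamma_\eps>0$ satisfy $\gamma\eps^2\to\beta\in[0,\infty]$.
\begin{enumerate}
\item If $0<\beta<\infty$, then
\[
p^{\rm sell}_{\eps,\gamma}(\Psi)\to p_\beta(\Psi),\qquad
p^{\rm buy}_{\eps,\gamma}(\Psi)\to-p_\beta(-\Psi).
\]
Moreover, $p_\beta(\Psi)<p_\infty(\Psi)$ unless $p_0(\Psi)=p_\infty(\Psi)$.
\item If $\beta=\infty$, then $\liminf p^{\rm sell}_{\eps,\gamma}(\Psi)\ge p_\infty(\Psi)$. If in addition $\Psi$ is a continuous function of $(S_{T_1},\dots,S_{T_N})$ with linear growth, then $p^{\rm sell}_{\eps,\gamma}(\Psi)\to p_\infty(\Psi)$.
\item If $\beta=0$, then all limit points of both prices lie in $[-p_0(-\Psi),p_0(\Psi)]$. If in addition $P_0\in\MC_\mu$, both prices converge to $\E_{P_0}[\Psi]$.
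\end{enumerate}
\end{theorem}

Part (3) covers fixed risk aversion. When $P_0\notin\MC_\mu$, we do not claim that $\MC^*_\mu$ is a singleton.

The next result states the exchange between price and hedging error without reference to a utility function.

\begin{corollary}[The best rate of the hedging error]\label{cor:error}
Suppose \eqref{eq:A1} and \eqref{eq:A2}, let $\Psi$ be as in Theorem~\ref{thm:price}, and let $p_0(\Psi)<x<p_\infty(\Psi)$. Then
\[
\beta^*:=\inf\Bigl\{\frac{J(Q)}{\E_Q[\Psi]-x}:Q\in\MC_\mu,\ \E_Q[\Psi]>x\Bigr\}\in(0,\infty).
\]
If $0<\beta<\beta^*$, then for all small $\eps$ some $\xi\in\DC$ satisfies
\begin{equation}\label{eq:tail}
\sup_{P\in\PC_\eps}P(\Psi-x-\xi>y)\le e^{-\beta y/\eps^2}\qquad\text{for all }y\ge0 .
\end{equation}
If $\beta>\beta^*$, then for all small $\eps$ no $\xi\in\DC$ satisfies \eqref{eq:tail}.
\end{corollary}

\begin{example}[Forward variance]
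Let $a\equiv1$, $N=1$, $T=2$ and $\mu_1=\mathcal N(0,2)$, so that $P_0\in\MC_\mu$. The claim $\Psi=(S_2-S_1)^2$ has model price $1$ and model-free bounds $[0,2]$. If $Q\in\MC_\mu$ and $\E_Q[\Psi]=v$, Jensen's inequality gives $J(Q)\ge\ell(v)+\ell(2-v)$. Equality holds for the Gaussian martingale with variance rate $2-v$ on $[0,1]$ and $v$ on $[1,2]$. Hence
\[
p_\beta(\Psi)=\max_{0\le v\le2}\Bigl(v-\frac{\ell(v)+\ell(2-v)}\beta\Bigr).
\]
The limiting price interval is $[2-p_\beta(\Psi),\,p_\beta(\Psi)]$. By \eqref{eq:ellasym}, its half-width is asymptotic to $(9\beta/4)^{1/3}$ as $\beta\downarrow0$. Its endpoints tend to $0$ and $2$ as $\beta\uparrow\infty$.
\end{example}

\subsection{Ramifications}

Because our dual measures are time changes, the limit also holds for some discontinuous claims, such as one-touch options. Write
\[
\mathbf S=\Bigl(S_{T_i},\ \max_{[T_{i-1},T_i]}S,\ \min_{[T_{i-1},T_i]}S\Bigr)_{i\le N}.
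\]

\begin{corollary}[Barrier options]\label{cor:barrier}
Under \eqref{eq:A1} and \eqref{eq:A2}, let $\Psi=\psi(\mathbf S)$ with $\psi$ bounded and upper semicontinuous. If $\gamma\eps^2\to\beta\in(0,\infty)$, then $p^{\rm sell}_{\eps,\gamma}(\Psi)\to p_\beta(\Psi)$.
\end{corollary}

\begin{remark}[Admissible strategies]
The upper bound in \eqref{eq:limit} used only bounded $H$ and $f_i\in C_b(\R)$. The lower bound needs only that gains are integrable with nonpositive mean under each $Q\in\MC_\mu$. So \eqref{eq:limit} holds for every set of gains between these two classes.
\end{remark}

\begin{remark}[Drift]
Let $P_1$ arise from $P_0$ by adding a bounded adapted drift, and define $I^1_\eps$ using the ball around $P_1$. The two balls consist of the measures $P_0\mathsf K$ and $P_1\mathsf K$ for the same kernels $\mathsf K$, and the densities between $P_0$ and $P_1$ have all moments. For $q>1$, H\"older's inequality gives $I^1_\eps(\Psi)\le q^{-1}I_\eps(q\Psi)+O(\eps^2)$, and likewise with the roles exchanged. Letting $q\downarrow1$, we see that $I^1_\eps$ has the same limit \eqref{eq:limit}.
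\end{remark}

\subsection{Proofs of Theorem~\ref{thm:price} and Corollaries~\ref{cor:error} and~\ref{cor:barrier}}

Take $\eps$ small enough that $I_\eps(0)$ is finite. Since $\DC$ is a vector space, $u_\Psi(x)=-\exp(-\gamma x+\eps^{-2}I_\eps(\gamma\eps^2\Psi))$. Therefore
\begin{equation}\label{eq:quot}
p^{\rm sell}_{\eps,\gamma}(\Psi)=\frac{I_\eps(\gamma\eps^2\Psi)-I_\eps(0)}{\gamma\eps^2}.
\end{equation}
By convexity, this is increasing in $\gamma$, and $p^{\rm buy}_{\eps,\gamma}\le p^{\rm sell}_{\eps,\gamma}$.

Unbounded claims are handled by a pathwise Doob inequality, as in \cite{ABPST}. Let $\overline S$ and $\underline S$ be the running maximum and minimum. Integration by parts gives $\overline S^3\bullet S_T=\overline S_T^3S_T-\frac34\overline S_T^4$, and the same holds for $\underline S$. Since $x^3y\le\frac12x^4+y^4$, we obtain
\[
\|S\|^4\le8S_T^4-4(\overline S^3+\underline S^3)\bullet S_T=x_0+\xi_0
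\]
for a constant $x_0$ and some $\xi_0\in\DC$. If $|\Psi|\le C(1+\|S\|^2)$ and $\Psi_R=(-R)\vee\Psi\wedge R$, then $|\Psi-\Psi_R|\le\Psi^2/R\le C(1+x_0+\xi_0)/R$. Hence, uniformly in $\eps$ and $\beta>0$,
\begin{equation}\label{eq:trunc}
\beta^{-1}|I_\eps(\beta\Psi)-I_\eps(\beta\Psi_R)|+\sup_{Q\in\MC_\mu}\E_Q|\Psi-\Psi_R|\le C/R .
\end{equation}
In particular, for continuous $\Psi$ of quadratic growth, $Q\mapsto\E_Q[\Psi]$ is bounded and continuous on $\MC_\mu$, the maxima above are attained, and \eqref{eq:limit} remains true.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
By \eqref{eq:trunc}, it is enough to prove the general limit assertions for bounded $\Psi$.

(1) The convergence follows from \eqref{eq:quot}, \eqref{eq:limit}, the Lipschitz property of $I_\eps$, and $I(0)=-J_*$. If $p_\beta(\Psi)=p_\infty(\Psi)$, a maximiser $Q$ must have both $J(Q)=J_*$ and $\E_Q[\Psi]=p_\infty(\Psi)$. Then $p_0(\Psi)=p_\infty(\Psi)$.

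(2) By monotonicity in $\gamma$ and (1), the lower limit is at least
\[
\sup_{0<\beta'<\infty}p_{\beta'}(\Psi)=\sup\{\E_Q[\Psi]:Q\in\MC_\mu,\ J(Q)<\infty\}.
\]
This equals $p_\infty(\Psi)$ by the density in Theorem~\ref{thm:limit}(1).

For the second assertion we use \cite[Th.~1.1 and its proof]{BHP}. It states that a continuous function of $(S_{T_1},\dots,S_{T_N})$ with linear growth is dominated by $x$ plus a semistatic gain, whenever $x$ exceeds the supremum of its expectations over discrete-time martingale laws with marginals $\mu_i$. The gain can be formed from bounded continuous stock positions and finitely many calls, so it lies in $\DC$. That supremum is $p_\infty(\Psi)$, by the interpolation described after \eqref{eq:A1}. Thus $p^{\rm sell}_{\eps,\gamma}(\Psi)\le p_\infty(\Psi)$.

(3) By monotonicity, $\limsup p^{\rm sell}_{\eps,\gamma}(\Psi)\le p_{\beta'}(\Psi)$ for every $\beta'>0$. A maximiser $Q_{\beta'}$ satisfies $J(Q_{\beta'})\le J_*+2\beta'\sup|\Psi|$. As $\beta'\downarrow0$, these maximisers therefore have a cluster point in $\MC^*_\mu$, and so $p_{\beta'}(\Psi)\downarrow p_0(\Psi)$. Apply this also to $-\Psi$, and use $p^{\rm buy}_{\eps,\gamma}\le p^{\rm sell}_{\eps,\gamma}$. Finally, $J(Q)=0$ iff $d\qv S_t=a(t,S_t)dt$ under $Q$, that is, iff $Q=P_0$. Hence $\MC_\mu^*=\{P_0\}$ when $P_0\in\MC_\mu$.
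\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
The density of $\{J<\infty\}$ gives $\beta^*<\infty$. For small $\beta'>0$ we have $p_{\beta'}(\Psi)<x$, so $J(Q)\ge\beta'(\E_Q[\Psi]-x)$ for all $Q\in\MC_\mu$. Thus $\beta^*>0$.

Let $\beta<\beta^*$. Then $\beta(\E_Q[\Psi]-x)<J(Q)$ for every $Q\in\MC_\mu$. In the borderline case $\E_Q[\Psi]=x$, this holds because $Q\notin\MC_\mu^*$. The maximum in \eqref{eq:limit} is attained, so $I(\beta\Psi)<\beta x$. For small $\eps$ there is thus $\xi\in\DC$ with $\sup_{P\in\PC_\eps}\E_P[e^{\beta(\Psi-x-\xi)/\eps^2}]\le1$, and Markov's inequality gives \eqref{eq:tail}.

Let $\beta>\beta'>\beta^*$, so that $I(\beta'\Psi)>\beta'x$. Integrating \eqref{eq:tail} would give
\[
I_\eps(\beta'\Psi)\le\beta'x+\eps^2\log\frac\beta{\beta-\beta'},
\]
which is false for all small $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
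By \eqref{eq:quot} and the Lipschitz property, it suffices to prove \eqref{eq:limit} for such $\Psi$. The time changes in Lemma~\ref{lem:reg} and Proposition~\ref{prop:rec} leave $\mathbf S$ unchanged. So $\E_{Q_\eps}[\Psi]=\E_Q[\Psi]$, and \eqref{eq:weak} gives the lower bound.

For the upper bound, take $\Psi_n\in C_b(\Omega)$ with $\Psi_n\downarrow\Psi$, and let $Q_n$ attain $I(\Psi_n)$. The values $J(Q_n)$ are bounded, so a subsequence converges to some $Q\in\MC_\mu$. For each $m$, lower semicontinuity of $J$ gives
\[
\limsup_\eps I_\eps(\Psi)\le\lim_nI(\Psi_n)\le\E_Q[\Psi_m]-J(Q).
\]
Letting $m\to\infty$ completes the proof.
\end{proof}

\end{document}
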